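# Optimal Convergence Rate for Strongly Convex Optimization over the Fixed Point Set of a Nonexpansive Mapping with an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Many algorithms have been proposed to accelerate the hybrid steepest descent method for minimizing a smooth, $c$-strongly convex function $f$ over the fixed point set of a nonexpansive mapping $N$. This paper determines how fast any method that accesses $N$ through its values can approach the solution $x^\star$ in an infinite-dimensional Hilbert space. Under the error bound $d(x,\mathrm{Fix}(N))\le\kappa\|x-N(x)\|$ with $\kappa>1/2$, the optimal worst-case squared error after $n$ evaluations of $N$ is
$$(2\kappa-1+o(1))\,\frac{\|\nabla f(x^\star)\|^2}{c^2n}.$$
The hybrid steepest descent method attains this rate, including the constant, with step sizes that do not depend on $\kappa$. The lower bound covers randomized and parallel methods, and for each method it holds on one instance for all $n$ simultaneously. For nonexpansive retractions we find the exact minimax error for every $n$. We also find the optimal order under concave error bounds. For mappings of gradient type with $\kappa\ge5$, we show that the optimal order is $1/n^2$.

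**Keywords** convex optimization · fixed point set · nonexpansive mapping · error bound · hybrid steepest descent method · oracle complexity

**Mathematics Subject Classification** 47H09 · 65K05 · 90C25 · 90C60

## 1 Introduction

Given a smooth, strongly convex function $f$ on a real Hilbert space $H$ and a nonexpansive mapping $N\colon H\to H$ that has a fixed point, we consider the problem
$$\text{minimize } f(x)\text{ subject to }x\in\mathrm{Fix}(N). \tag{1}$$
The basic algorithm is Yamada's *hybrid steepest descent method* (HSDM) [15],
$$y_{n+1}:=N\left(y_n-\alpha_n\nabla f(y_n)\right), \tag{2}$$
which extends Halpern's iteration [7]. To accelerate it, Iiduka and Yamada [9] replaced $-\nabla f$ with a conjugate gradient-like direction. Iiduka [8] then treated $N(y)-y$ as a second steepest descent direction and added momentum terms to it as well. He proved strong convergence and observed numerically a faster decrease of
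$$D_n:=\|x_n-x^\star\|^2,$$
where $x_n$ is the $n$th approximation and $x^\star$ is the solution. He left open whether the rate of convergence improves [8, Section 5].

Later work has mostly concerned the residual $\|x_n-N(x_n)\|$. It can be made $O(1/n)$ [11,14], and Park and Ryu [13] proved that Halpern's iteration is exactly optimal for this criterion.

A small residual does not locate $x^\star$. Without a regularity assumption, even the optimal value can be out of reach of first-order methods [16]. The usual remedy is an *error bound*, which controls the distance to the constraint set. Barros et al. [1] used Hölder error bounds to obtain rates for $D_n$ in Halpern's iteration; a linear error bound gives $O(1/n)$. Accelerated penalty methods are available when the constraint set consists of the minimizers of a smooth convex function [5].

These rates are upper bounds for particular algorithms. Under a linear error bound, *some* fixed point can be found at a linear rate, so one might expect a method much faster than $O(1/n)$ for Problem (1). We show that there is none. With $R:=\|\nabla f(x^\star)\|/c$, the results in infinite dimension are as follows.

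| Assumption on $N$ | Optimal worst-case $D_n$ |
|---|---|
| linear error bound with constant $\kappa>1/2$ | $(2\kappa-1+o(1))R^2/n$ |
| retraction onto $\mathrm{Fix}(N)$ | exactly $R^2/(n+1)$ |
| error bound with a concave modulus $\varphi(t)\ge2t$ | of order $\varphi(1/n)$ |
| $N=I-\nabla g$ with $g$ convex and $\nabla g$ 1-Lipschitz; linear error bound with $\kappa\ge5$ | of order $R^2\min\{1,\kappa/n^2\}$ |

The second row says that Halpern's iteration is exactly optimal for computing the metric projection onto a set from a nonexpansive retraction onto it. To our knowledge, the lower bounds and the sharp constant $2\kappa-1$ are new. The upper bounds in the last three rows follow familiar lines.

The main construction is a nonexpansive mapping that generalizes one pass of bubble sort. It satisfies an error bound for infinitely many linear inequalities, yet reveals only one new inequality per evaluation. We combine it with standard ideas: resisting oracles [12], robust zero-chains [4], and smoothed maxima with offsets [6]. The final distance estimate resembles the sparsity bound for the Frank–Wolfe method [10].

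Section 2 fixes the notation and the class of methods. Section 3 states and proves the theorems. Section 4 gives explicit examples, and Section 5 concludes the paper.

## 2 Mathematical Preliminaries

Let $H$ be a separable, infinite-dimensional real Hilbert space with identity mapping $I$, and let $\mathbb N:=\{0,1,\dots\}$. We write $P_C$ for the metric projection onto a closed convex set $C$, and $d(x,C)$ for the distance from $x$ to $C$. Standard facts used without proof can be found in [2].

### 2.1 Nonexpansivity and error bounds

A mapping $N=I-A$ is *nonexpansive*, that is, 1-Lipschitz, if and only if
$$\langle A(x)-A(x'),x-x'\rangle\ge\tfrac12\|A(x)-A(x')\|^2\quad(x,x'\in H). \tag{3}$$
In this case $\mathrm{Fix}(N)$ is closed and convex. It contains every weak cluster point of a sequence with $x_n-N(x_n)\to0$.

A *modulus* is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. Concavity gives $\varphi(at)\le\max\{1,a\}\varphi(t)$ for $a>0$. The *error bound with modulus $\varphi$* is the inequality
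$$d(x,\mathrm{Fix}(N))\le\varphi(\|x-N(x)\|). \tag{4}$$
Its most important case is the *linear error bound*
$$d(x,\mathrm{Fix}(N))\le\kappa\|x-N(x)\|. \tag{5}$$
Since $\|x-N(x)\|\le2d(x,\mathrm{Fix}(N))$, only $\kappa\ge1/2$ is of interest. We call $N$ a *retraction* if $N(H)=\mathrm{Fix}(N)$. A retraction satisfies (5) with $\kappa=1$.

We use two known results.

**Lemma 2.1** *If $F$ is 1-strongly convex and $\nabla F$ is $K$-Lipschitz, then $I-\lambda\nabla F$ is $(1-\lambda)$-Lipschitz for $0\le\lambda\le1/K$.*

**Lemma 2.2** ([3, Theorem 4.4], whose proof is valid in $H$) *Let $g$ be convex with a 1-Lipschitz gradient, let $h$ be convex and continuous, and let $z$ minimize $g+h$. Starting from $u$, FISTA uses $k$ evaluations of $\nabla g$ and of the proximity operator of $h$ to find $u'$ with*
$$(g+h)(u')-(g+h)(z)\le2\|u-z\|^2/(k+1)^2.$$

### 2.2 Methods

A *method* knows $f$ completely and may use a random seed. In each round $k=1,2,\dots$, it chooses finitely many points and receives the values of $N$ at them. These choices are measurable functions of the seed and the earlier answers. Its approximation $x_n$ is a measurable function of the seed and the answers from the first $n$ rounds.

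Memory and computation are unrestricted. All our upper bounds use deterministic methods with one evaluation per round.

## 3 Optimization over the Fixed Point Set

**Problem 3.1** *Assume that*

(A1) *$N\colon H\to H$ is nonexpansive and $\mathrm{Fix}(N)\ne\emptyset$;*

(A2) *$f\colon H\to\mathbb R$ is $c$-strongly convex and has an $L$-Lipschitz gradient.*

*Find the unique minimizer $x^\star$ of $f$ over $\mathrm{Fix}(N)$.*

Throughout, we put
$$F:=\frac{f-f(x^\star)}{c},\qquad \nu:=-\nabla F(x^\star),\qquad R:=\|\nu\|.$$
Optimality means that $\langle\nu,z-x^\star\rangle\le0$ for all $z\in\mathrm{Fix}(N)$. Taking $z=P_{\mathrm{Fix}(N)}(x)$ gives
$$\langle\nu,x-x^\star\rangle\le R\,d(x,\mathrm{Fix}(N))\quad(x\in H). \tag{6}$$
By strong convexity, the minimizer of $f$ over $H$ lies within distance $R$ of $x^\star$.

### 3.1 The optimal rate of convergence

**Algorithm 3.1**

*Step 0.* Choose $x_0\in H$. For $n\in\mathbb N$, set
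$$t_n:=n+\max\{3,2L/c\},\qquad\lambda_n:=\frac1{t_n}\Big(1+\frac1{\ln t_n}\Big).$$

*Step 1.* For $n=0,1,\dots$, compute
$$y_n:=N(x_n),\qquad x_{n+1}:=y_n-\frac{\lambda_n}{c}\nabla f(y_n).$$

The sequence $(y_n)$ is HSDM (2) with $\alpha_n=\lambda_n/c$, and $\|y_n-x^\star\|^2\le D_n$. In the proof, the logarithmic term makes $x_{n+1}-x_n$ negligible compared with $1/n$.

**Theorem 3.1** *Algorithm 3.1 converges strongly to $x^\star$. Moreover:*

(i) *If (4) holds near $x^\star$, then $D_n=O(\varphi(1/n))$.*

(ii) *If (5) holds near $x^\star$ with $\kappa\ge1/2$, then*
$$D_n\le\frac{(2\kappa-1)R^2}{n}+O\Big(\frac1{n\ln n}\Big).$$

*If the error bound holds on all of $H$, the implied constants depend only on $L/c$, on $\varphi$ or $\kappa$, and on upper bounds for $R$ and $D_0$.*

Our main theorem shows that no method improves the leading term in (ii).

**Theorem 3.2** *Let $\kappa>1/2$, $R>0$, $\varepsilon\in(0,1)$, and $f:=(c/2)\|\cdot\|^2$. For every method there is a mapping $N$ satisfying (A1) and (5) on $H$, with $\|\nabla f(x^\star)\|=cR$, such that with probability at least $1-\varepsilon$,*
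$$D_n\ge(1-\varepsilon)\,\frac{(2\kappa-1)R^2}{n+2\kappa-1}\quad\text{for all }n\in\mathbb N.$$
*If $\kappa\le1$, then $N$ is a retraction.*

For a class of mappings, let $\mathcal E_n$ be the infimum over methods of the supremum of $\mathbb E[D_n]$. The supremum is over all instances of Problem 3.1 with $N$ in the class and $\|\nabla f(x^\star)\|\le cR$, where $c$, $L$ and $R$ are fixed.

**Corollary 3.1**

(i) *For the mappings satisfying (5) on $H$ with $\kappa>1/2$, we have $\lim_{n\to\infty}n\mathcal E_n=(2\kappa-1)R^2$.*

(ii) *For retractions, $\mathcal E_n=R^2/(n+1)$ for every $n$. This value is attained by*
$$x_0:=\operatorname*{argmin}_{x\in H}f(x),\qquad x_{n+1}:=\operatorname*{argmin}_{x\in H}\Big\{f(x)+\frac{c(n+1)}2\|x-N(x_n)\|^2\Big\}. \tag{7}$$

When $f=(c/2)\|\cdot-x_0\|^2$, Method (7) is Halpern's iteration $x_{n+1}=(x_0+(n+1)N(x_n))/(n+2)$.

The order in Theorem 3.1(i) is also optimal.

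**Theorem 3.3** *Let $\varphi$ be a modulus with $\varphi(t)\ge2t$ for all $t$. Let $n\ge1$, and let $R,\varepsilon,f$ be as in Theorem 3.2. For every method there is a mapping $N$ satisfying (A1) and (4) on $H$, with $\|\nabla f(x^\star)\|=cR$, such that with probability at least $1-\varepsilon$,*
$$D_n\ge\tfrac1{68}\min\{R^2,R\varphi(R/n)\}.$$

Adding $2t$ to a modulus changes it by at most a constant factor near zero. Thus a Hölder error bound with exponent $\gamma\in(0,1]$ for small residuals gives the optimal order $n^{-\gamma}$.

### 3.2 Consequences for conjugate gradient-like directions

The algorithms of [8,9] are methods in the sense of Subsection 2.2, with one round per iteration. This holds for any rule that computes their coefficients and auxiliary vectors from the available data, including the Fletcher–Reeves, Polak–Ribière–Polyak, Hestenes–Stiefel and Dai–Yuan formulas.

Theorem 3.2 therefore gives a negative worst-case answer to the question in [8]. Under (5), these directions improve neither the order nor the leading constant of suitably tuned HSDM. They may still be faster on particular instances.

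*Remark 3.1* The assumption in [8] that $\mathrm{Fix}(N)$ is bounded does not help. Let $B$ be the closed ball of radius $2R$ about $0$, and replace $N$ in Theorem 3.2 with $P_BN$, whose values can be computed from those of $N$. Its fixed point set is $\mathrm{Fix}(N)\cap B$. The solution is unchanged, and (5) still holds for $\|x-x^\star\|\le R$.

The new direction in [8] was motivated by mappings of the form $I-\nabla g$. For these mappings acceleration is possible, although a uniform linear rate is not.

**Theorem 3.4** *Let $\kappa\ge5$. Consider the mappings $N=I-\nabla g$ that satisfy (A1) and (5) on $H$, where $g$ is convex and $\nabla g$ is 1-Lipschitz.*

(i) *There is a method with $D_n\le R^2\min\{1,2^{14}\kappa/n^2\}$ for all $n\ge1$ on every such instance.*

(ii) *Let $n\ge1$, and let $R,\varepsilon,f$ be as in Theorem 3.2. For every method there is such a mapping, with $\|\nabla f(x^\star)\|=cR$, for which $D_n\ge R^2\min\{1,\kappa/n^2\}/2176$ with probability at least $1-\varepsilon$.*

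### 3.3 Proof of Theorem 3.1

Put $T_n:=I-\lambda_n\nabla F$, $\Delta_n:=x_{n+1}-x_n$, and
$$W_n:=t_n\ln t_n,\qquad V_n:=W_{n+1}\|\Delta_n\|,\qquad B_n:=\ln^2t_n+\ln t_n+1.$$
Since $\lambda_n\le2/t_n\le c/L$, Lemma 2.1 applies to $T_n$.

The function $h(t):=(1+1/\ln t)/t$ is the logarithmic derivative of $t\ln t$. It is decreasing, and $-(t\ln t)^2h'(t)=\ln^2t+\ln t+1$. Hence, with $\mu_n:=\lambda_{n-1}-\lambda_n$,
$$1-\lambda_n\le e^{-h(t_n)}\le\frac{W_n}{W_{n+1}},\qquad W_{n+1}^2\mu_n=B_n+O\Big(\frac{\ln^2n}{n}\Big). \tag{8}$$

*Step 1: the error recursion.* Since $T_n(x^\star)=x^\star+\lambda_n\nu$, we have
$$\|x_{n+1}-x^\star-\lambda_n\nu\|\le(1-\lambda_n)\|x_n-x^\star\|.$$
By induction, $D_n\le\max\{D_0,R^2\}$. So $F$ and $\nabla F$ are bounded along $(x_n)$ and $(y_n)$. Squaring the inequality gives
$$D_{n+1}\le(1-\lambda_n)^2D_n+2\lambda_n\langle\nu,x_{n+1}-x^\star\rangle-\lambda_n^2R^2. \tag{9}$$

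*Step 2: strong convergence.* The identity $\Delta_n=T_n(y_n)-T_n(y_{n-1})+\mu_n\nabla F(y_{n-1})$ implies
$$\|\Delta_n-\mu_n\nabla F(y_{n-1})\|\le(1-\lambda_n)\|\Delta_{n-1}\|. \tag{10}$$
By (8), $V_n\le V_{n-1}+O((\ln n)/n)$. Thus $V_n=O(\ln^2n)$ and $\|\Delta_n\|=O((\ln n)/n)$. The residual satisfies
$$x_n-N(x_n)=-\Delta_n-\lambda_n\nabla F(y_n), \tag{11}$$
so it tends to zero. All weak cluster points of $(x_n)$ are therefore fixed points, and $\limsup_n\langle\nu,x_n-x^\star\rangle\le0$. Since $\sum_n\lambda_n=\infty$, Inequality (9) gives $D_n\to0$.

*Step 3: a sharper bound on $\Delta_n$.* Squaring (10) and using (8) yields
$$V_n^2\le V_{n-1}^2+2W_{n+1}^2\mu_n\langle\nabla F(y_{n-1}),\Delta_n\rangle.$$
We have $\|\nabla F(y_{n-1})-\nabla F(x_n)\|=O(1/n)$. Convexity gives $\langle\nabla F(x_n),\Delta_n\rangle\le F(x_{n+1})-F(x_n)$. Combining these facts with (8) and Step 2, we obtain
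$$V_n^2\le V_{n-1}^2+2B_n\big(F(x_{n+1})-F(x_n)\big)+O\Big(\frac{\ln^3n}{n^2}\Big).$$
Summation by parts gives
$$V_n^2\le O(1)+2B_nF(x_{n+1})-2\sum_{k=2}^n(B_k-B_{k-1})F(x_k). \tag{12}$$
As $(B_k)$ increases and $(F(x_k))$ is bounded, $V_n=O(\ln n)$. By (11), $\|x_n-N(x_n)\|=O(1/n)$.

*Step 4: proof of (i).* The error bound applies to $x_n$ for all large $n$. Multiply (9) by $W_{n+1}^2$, use (6), (4) and (8), and sum. Since $k\varphi(1/k)$ is nondecreasing,
$$W_n^2D_n\le O(1)+O\Big(\sum_{k=2}^nk\varphi(1/k)\ln^2k\Big)=O\big(n^2\varphi(1/n)\ln^2n\big).$$
This proves (i).

*Step 5: proof of (ii).* By (i), $D_n=O(1/n)$, so $|F(x_n)|=O(n^{-1/2})$. Since $B_k-B_{k-1}=O((\ln k)/k)$, Inequality (12) now gives $V_n=O(1)$. Also $\|\nabla F(y_n)\|\le R+O(n^{-1/2})$. Hence (11) implies
$$\|x_n-N(x_n)\|\le\frac Rn+O\Big(\frac1{n\ln n}\Big).$$
Substituting this into (9), through (6) and (5), gives
$$W_{n+1}^2D_{n+1}\le W_n^2D_n+(2\kappa-1)R^2\ln^2n+O(\ln n).$$
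Summing and dividing by $W_n^2\ge n^2\ln^2n$ proves (ii).

If the error bound is global, it applies from $n=0$. Every constant above then depends only on the quantities listed in the theorem. □

### 3.4 Proofs of Theorem 3.2 and Corollary 3.1

Let $\kappa>1/2$, $s:=\sqrt{2\kappa-1}$, and $m\in\{1,2,\dots\}\cup\{\infty\}$. Let $E$ be $\mathbb R^{m+1}$, or $\ell^2$ if $m=\infty$. Denote its standard basis by $e_0,e_1,\dots$ and the coordinates of $x$ by $\xi_0,\xi_1,\dots$. For the indices $i\ge1$, put
$$a_i:=e_0-se_i,\qquad C:=\{x\in E:\langle a_i,x\rangle\le0\text{ for all }i\}.$$
For $x\in E$, define
$$M(x):=\max\Big\{0,\sup_i\langle a_i,x\rangle\Big\},\qquad S:=\frac{M(x)}\kappa,\qquad S_0:=0,$$
$$S_i:=\frac1{s^2}\max\Big\{0,\ \max_{1\le j\le i}\langle a_j,x\rangle+(\kappa-1)S\Big\},\qquad\pi_i:=S_i-S_{i-1}.$$
The sequence $(S_i)$ is nondecreasing. Its supremum is $S$, because $M(x)+(\kappa-1)S=s^2S$. Thus $\pi_i\ge0$ and $\sum_i\pi_i=S$, and we can define
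$$A(x):=\sum_i\pi_ia_i=Se_0-s\sum_i\pi_ie_i. \tag{13}$$

**Lemma 3.1**

(i) *$I-A$ is nonexpansive, its fixed point set is $C$, and it satisfies (5) on $E$.*

(ii) *$M(x-A(x))\le\max\{0,(\kappa-1)S\}$. In particular, $I-A$ is a retraction if $\kappa\le1$.*

(iii) *If $\langle a_i,x\rangle\le\langle a_k,x\rangle$ for all $i>k$, then $A(x)$ is given by the same formulas with the indices restricted to $1,\dots,k$.*

*Proof* (i) Put $q_i:=s^2S_i-(\kappa-1)S-\langle a_i,x\rangle$. This sequence is bounded and nonnegative. If $\pi_i>0$, the maximum defining $S_i$ is positive and is attained at $j=i$. Hence $\pi_iq_i=0$ for every $i$.

Take two points $x,x'$, and let a tilde denote the difference between the values of a quantity at $x$ and at $x'$. Then
$$\sum_i\tilde\pi_i\tilde q_i=-\sum_i(\pi_iq_i'+\pi_i'q_i)\le0.$$
Summing the identity $2\tilde\pi_i\tilde S_i=\tilde S_i^2-\tilde S_{i-1}^2+\tilde\pi_i^2$ gives $2\sum_i\tilde\pi_i\tilde S_i=\tilde S^2+\sum_i\tilde\pi_i^2$. All these series converge absolutely. Therefore
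$$\begin{aligned}
\langle A(x)-A(x'),x-x'\rangle
&=\sum_i\tilde\pi_i\big(s^2\tilde S_i-(\kappa-1)\tilde S-\tilde q_i\big)\\
&\ge\Big(\frac{s^2}2-\kappa+1\Big)\tilde S^2+\frac{s^2}2\sum_i\tilde\pi_i^2\\
&=\frac12\|A(x)-A(x')\|^2,
\end{aligned}$$
which is (3).

By (13), $A(x)=0$ exactly when $M(x)=0$, that is, when $x\in C$. Finally, $x-M(x)e_0\in C$, so
$$d(x,C)\le M(x)=\kappa S\le\kappa\|A(x)\|.$$

(ii) We have $\langle a_i,x-A(x)\rangle=\langle a_i,x\rangle-S-s^2\pi_i\le(\kappa-1)S$.

(iii) The indices $i>k$ do not affect $M(x)$, and $S_i=S_k$ for these indices. □

Part (iii) limits what one evaluation reveals. The next lemma turns such a property into a lower bound for all methods.

**Lemma 3.2** *Let $E$ be a Hilbert space, and let $\{0\}=E_0\subset E_1\subset\cdots$ be finite-dimensional subspaces with dense union. Let $\hat N=I-\hat A$ be nonexpansive on $E$ with a fixed point. Let $p\in E$ and $z:=P_{\mathrm{Fix}(\hat N)}(p)$. Suppose that for each $k\ge1$ there are $\eta_k>0$ and a continuous $A_k\colon E_k\to E_k$ such that*
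$$\hat A(p+u)=A_k(P_{E_k}u)\quad\text{whenever }d(u,E_{k-1})\le\eta_k. \tag{14}$$
*Then, for every method and every $\theta\in(0,1)$, there is a linear isometry $U\colon E\to H$ such that the instance*
$$f:=(c/2)\|\cdot\|^2,\qquad N(x):=x-U\hat A(p+U^*x) \tag{15}$$
*has the solution $x^\star=U(z-p)$ and, with probability at least $1-\theta$,*
$$\|x_n-x^\star\|\ge(1-\theta)\,d(p-z,E_n)\quad\text{for all }n\in\mathbb N.$$

The mapping (15) is a translated copy of $\hat N$ on $UE$ and the identity on $(UE)^\perp$. It therefore inherits nonexpansivity, error bounds, the retraction property, and the gradient form in Theorem 3.4.

*Proof* The formula for $x^\star$ follows from this decomposition. By decreasing the $\eta_k$, we may assume that they are nonincreasing and that $\eta_{n+1}\le\theta\,d(p-z,E_n)$ whenever this distance is positive. Let $G_k:=E_k\cap E_{k-1}^\perp$, and fix an orthonormal sequence $(h_j)$ in $H$.

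We define $U_k:=U|_{E_k}$ inductively. At the same time we define a simulated run of the method, in which a query $x$ in round $k$ receives the answer $x-U_kA_k(U_k^*x)$.

Suppose that $U_{k-1}$ has been defined. The simulated run then determines a random finite set $Z_k$, consisting of the queries in rounds $1,\dots,k$ and the points $x_0,\dots,x_{k-1}$. For every seed,
$$\max_{x\in Z_k}|\langle x,h_j\rangle|\to0\quad(j\to\infty).$$
This convergence also holds in probability. We can therefore map an orthonormal basis of $G_k$ to unused vectors $h_j$, with deterministic indices so large that
$$\max_{x\in Z_k}\|P_{UG_k}x\|\le2^{-k}\eta_k$$
with probability at least $1-2^{-k}\theta$. This defines $U_k$. By density, the $U_k$ extend to an isometry $U$ on $E$.

With probability at least $1-\theta$, all these events occur. The sets $Z_k$ increase, so in that case every $x\in Z_k$ satisfies
$$d(U^*x,E_{k-1})\le\sum_{j\ge k}\|P_{UG_j}x\|\le\eta_k.$$
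By (14), every simulated answer equals the true value of $N$, so the simulated and true runs coincide. Since $x_n\in Z_{n+1}$,
$$\|x_n-x^\star\|\ge\|U^*x_n-(z-p)\|\ge d(p-z,E_n)-\eta_{n+1}.$$
The choice of $\eta_{n+1}$ completes the proof. □

*Proof of Theorem 3.2* Take $m=\infty$, $\hat A:=A$, and $E_k:=\operatorname{span}\{a_1,\dots,a_k\}$. A vector orthogonal to every $a_i$ has $\xi_i=\xi_0/s$ for all $i$, so it is zero. Hence the union of the $E_k$ is dense.

For $\theta\in(0,1)$, set
$$p:=\rho\Big(e_0-s\theta\sum_{i\ge1}2^{-i}e_i\Big),$$
where $\rho>0$ is chosen so that $\|p\|=R$. Then $\rho\ge R/(1+s\theta)$.

If $x\in C$, then $\xi_0\le s\xi_i$ for all $i$, and letting $i\to\infty$ gives $\xi_0\le0$. Thus $\langle p,x\rangle\le\rho(1-\theta)\xi_0\le0$. This proves that $z=P_C(p)=0$, so $\|x^\star\|=R$ in (15).

For $i>k$, the vector $a_k-a_i=s(e_i-e_k)$ is orthogonal to $E_{k-1}$. Consequently,
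$$\langle a_k-a_i,p+u\rangle\ge s^2\rho\theta2^{-k-1}-\sqrt2\,s\,d(u,E_{k-1}).$$
For $j\le k$, the number $\langle a_j,p+u\rangle$ depends only on $P_{E_k}u$. So Lemma 3.1(iii) gives (14) with $\eta_k:=s\rho\theta2^{-k-2}$.

The vector $b_n:=e_0+s^{-1}\sum_{i=1}^ne_i$ is orthogonal to $E_n$. It satisfies $\langle p,b_n\rangle\ge\rho(1-\theta)$ and $\|b_n\|^2=1+n/s^2$. Hence
$$d(p,E_n)^2\ge\frac{(1-\theta)^2}{(1+s\theta)^2}\cdot\frac{s^2R^2}{n+s^2}.$$
Since $s^2=2\kappa-1$, Lemmas 3.1 and 3.2 with sufficiently small $\theta$ prove the theorem. □

*Proof of Corollary 3.1* Both lower bounds follow from Theorem 3.2 by letting $\varepsilon\to0$, with $\kappa=1$ in (ii). The upper bound in (i) is Theorem 3.1(ii), started at the minimizer of $f$ over $H$.

For Method (7), $D_0\le R^2$. The optimality condition for $x_{n+1}$ can be written as
$$(n+1)(N(x_n)-x^\star)+\nu=(n+1)(x_{n+1}-x^\star)+\nabla F(x_{n+1})-\nabla F(x^\star).$$
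By strong convexity, the right side has norm at least $(n+2)\|x_{n+1}-x^\star\|$. Since $N(x_n)\in\mathrm{Fix}(N)$, we have $\langle\nu,N(x_n)-x^\star\rangle\le0$. Therefore
$$(n+2)^2D_{n+1}\le(n+1)^2D_n+R^2,$$
and induction gives $D_n\le R^2/(n+1)$. □

### 3.5 Proofs of Theorems 3.3 and 3.4

Both lower bounds use the same constraint set. Fix $n\ge1$ and $\delta\in(0,R]$. Use the notation of Subsection 3.4 with $m:=2n$ and $s^2:=4n\delta/R$, and put
$$B:=\{x\in E:\xi_0\le\delta,\ \xi_i\ge0\ (1\le i\le m)\}.$$
For $v\in B$, we have $v-M(v)e_0\in C\cap B$. Thus
$$d(v,C\cap B)\le M(v)\le\delta\quad(v\in B). \tag{16}$$

Let $z:=(\delta,\delta/s,\dots,\delta/s)$, and let $p_i:=i\delta/(4ns)$ for $1\le i\le m$. Then $\delta/(2s)\le z_i-p_i\le\delta/s$, so
$$\sum_{i\ge1}(z_i-p_i)^2\le R\delta/2\le R^2/2.$$
We can therefore choose $p_0\ge\delta+R/\sqrt2$ such that $\|p-z\|=R$.

The numbers $\beta_i:=(z_i-p_i)/s$ are nonnegative, and their sum is at most $2n\delta/s^2=R/2$. Hence $p-z=\beta_0e_0+\sum_{i\ge1}\beta_ia_i$ with $\beta_0\ge0$. All the corresponding constraints are active at $z$, so $z=P_{C\cap B}(p)$.

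Take $E_0:=\{0\}$ and $E_k:=\operatorname{span}\{e_0,\dots,e_{\min\{k,m\}}\}$ for $k\ge1$. Then
$$d(p-z,E_n)^2\ge\frac{n\delta^2}{4s^2}=\frac{R\delta}{16}.$$
If $1\le k\le m$ and $d(x-p,E_{k-1})$ is sufficiently small, then
$$\xi_i>0\quad\text{and}\quad\langle a_k-a_i,x\rangle>\frac\delta{8n}\qquad(k<i\le m). \tag{17}$$
Suppose that $\hat N$ is nonexpansive, has fixed point set $C\cap B$, and satisfies (14). Lemma 3.2 with $\theta:=\min\{\varepsilon,1/100\}$ then gives an instance on which
$$D_n\ge R\delta/17\quad\text{with probability at least }1-\varepsilon. \tag{18}$$

*Proof of Theorem 3.3* Set $\delta:=\min\{R,\varphi(R/n)/4\}$. Define $A$ by (13) with $\kappa=(1+s^2)/2$, and put $\hat N:=(I-A)P_B$. This mapping is nonexpansive and fixes $C\cap B$. It maps into $B$, because $I-A$ does not increase coordinate $0$ and does not decrease the other coordinates.

Let $t:=\|x-\hat N(x)\|$, and let $S$ be evaluated at $P_B(x)$. Coordinate $0$ of $x-\hat N(x)$ is at least $S$, so $S\le t$. By (16), Lemma 3.1(ii), and $\kappa-1\le s^2/2$,
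$$d(x,C\cap B)\le t+\min\Big\{\delta,\frac{2n\delta t}R\Big\}\le t+\frac{\varphi(R/n)}2\min\Big\{1,\frac{nt}R\Big\}\le\varphi(t).$$
Thus $\mathrm{Fix}(\hat N)=C\cap B$, and (4) holds.

Near $p+E_{k-1}$, the projection $P_B$ leaves $\xi_k,\dots,\xi_m$ unchanged. So (17) and Lemma 3.1(iii) give (14). Inequality (18) proves the theorem. □

*Proof of Theorem 3.4* (i) Given $x$, let $v$ solve $v+\kappa\nabla g(v)=x$. By (5), $d(v,\mathrm{Fix}(N))\le\|x-v\|$, so $d(x,\mathrm{Fix}(N))\le2\|x-v\|$. Convexity then gives
$$g(x)-\min g\ge\langle\nabla g(v),x-v\rangle\ge\frac{d(x,\mathrm{Fix}(N))^2}{4\kappa}.$$
Together with (6) and strong convexity, this implies, for $\tau>0$,
$$g(x)-\min g+\tau F(x)\ge\frac\tau2\|x-x^\star\|^2-\kappa\tau^2R^2.$$
The left side vanishes at $x^\star$. Its minimizer $z_\tau$ therefore satisfies $\|z_\tau-x^\star\|^2\le2\kappa\tau R^2$.

Let $u_0$ minimize $f$ over $H$. Obtain $u_{j+1}$ from $u_j$ by $8\cdot2^j$ steps of FISTA on $g+\tau f/c$, with $\tau:=4^{-j}$. Lemma 2.2 and $\tau$-strong convexity give $\|u_{j+1}-z_\tau\|\le\|u_j-z_\tau\|/4$. Hence
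$$\|u_{j+1}-x^\star\|\le\tfrac14\|u_j-x^\star\|+\tfrac54\sqrt{2\kappa}\,R\,2^{-j}.$$
By induction, $\|u_j-x^\star\|\le8\sqrt\kappa R\,2^{-j}$.

The last $u_j$ completed within $n$ evaluations satisfies $n<8(2^{j+1}-1)$, so $2^{-j}\le16/n$. Output this $u_j$ if $n^2\ge2^{14}\kappa$, and output $u_0$ otherwise.

(ii) Set $\delta:=R\min\{1,\kappa/(128n^2)\}$, so that $s^2\le\kappa/(32n)$. Put $w:=\kappa/4-s^2\ge1$ and $\sigma:=4\delta/\kappa$. Define
$$g_1(x):=\max_{\pi\ge0,\ \sum_i\pi_i\le\sigma}\Big\{\sum_i\pi_i\langle a_i,x\rangle-\frac w2\Big(\sum_i\pi_i\Big)^2-\frac{s^2}2\sum_i\pi_i^2\Big\},$$
and let $g:=\frac12g_1+\frac14d(\cdot,B)^2$ and $\hat N:=I-\nabla g$. Both $g_1$ and $g$ are convex.

In this part, $\pi$ denotes the unique maximizer and $S:=\sum_i\pi_i$. Then $\nabla g_1(x)=\sum_i\pi_ia_i$. Adding the optimality conditions at two points gives
$$\langle\nabla g_1(x)-\nabla g_1(x'),x-x'\rangle\ge w\tilde S^2+s^2\sum_i\tilde\pi_i^2\ge\|\nabla g_1(x)-\nabla g_1(x')\|^2.$$
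Thus $\nabla g=\frac12(\nabla g_1+I-P_B)$ is 1-Lipschitz, and $\hat N$ is nonexpansive. The gradient vanishes on $C\cap B$.

In each coordinate, $\nabla g_1(x)$ and $x-P_B(x)$ have a nonnegative product. Hence
$$2\|\nabla g(x)\|\ge\max\{S,d(x,B)\}.$$
If $S<\sigma$, optimality gives $\langle a_i,x\rangle\le wS+s^2\pi_i\le\kappa S/4$ for all $i$. If $S=\sigma$, then $\delta=\kappa S/4$. In both cases,
$$M(P_B(x))\le\min\{M(x),\delta\}\le\kappa S/4.$$
By (16),
$$d(x,C\cap B)\le d(x,B)+\frac{\kappa S}4\le\Big(2+\frac\kappa2\Big)\|\nabla g(x)\|\le\kappa\|\nabla g(x)\|.$$
So $\mathrm{Fix}(\hat N)=C\cap B$, and (5) holds.

Finally, assume (17) and suppose that $\pi_i>0$ for some $i>k$. Moving weight from $\pi_i$ to $\pi_k$ increases the maximized expression at a rate of at least
$$\langle a_k-a_i,x\rangle-s^2\sigma>0,$$
since $s^2\sigma\le\delta/(8n)$. This is a contradiction. Thus $\pi$ solves the problem restricted to the indices $1,\dots,k$. Also, $x-P_B(x)$ vanishes in the coordinates $i>k$. So (14) holds, and (18) proves the claim. □

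## 4 Examples

The following examples are exact calculations. In both, $H=\ell^2$, $N=I-A$ is given by (13), $f(x)=\frac12\|x-e_0\|^2$, and $x_0=e_0$. Then $x^\star=0$ and $R=1$.

### 4.1 One pass of bubble sort

For $\kappa=1$, the mapping is
$$N(x)_0=\inf_{j\ge0}\xi_j,\qquad N(x)_i=\max\Big\{\xi_i,\min_{0\le j<i}\xi_j\Big\}\quad(i\ge1).$$
It compares coordinate $0$ with each later coordinate in turn and keeps the smaller value in position $0$. One evaluation always produces a feasible point.

Halpern's iteration gives $x_n=(e_0+\dots+e_n)/(n+1)$. So $D_n=1/(n+1)$, and the bound in Corollary 3.1(ii) is an equality at every iteration.

### 4.2 Algorithms with conjugate gradient-like directions

Let $\kappa>1/2$ and $E_k:=\operatorname{span}\{a_1,\dots,a_k\}$. If $x\in e_0+E_k$, then $\nabla f(x)\in E_k$, and Lemma 3.1(iii) gives $N(x)-x\in E_{k+1}$.

Consider an algorithm that moves only along linear combinations of the gradients and residuals it has seen. After $n$ rounds it has $x_n\in e_0+E_n$, so $\langle x_n,b_n\rangle=1$, with $b_n$ as in the proof of Theorem 3.2. Therefore
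$$D_n\ge\frac{2\kappa-1}{n+2\kappa-1}\quad(n\in\mathbb N).$$
This single instance applies to the algorithm of [9]. It also applies to Algorithm 3.1 of [8] with $K=H$ and the auxiliary vectors suggested there, whatever scalar parameters are used.

## 5 Conclusion and Future Work

Under a linear error bound in infinite dimension, suitably tuned HSDM has the optimal worst-case rate and leading constant for Problem 3.1. Conjugate gradient-like directions, randomization and parallel evaluations cannot improve them. For retractions the minimax error is exactly $R^2/(n+1)$. Additional structure can permit acceleration: mappings of gradient type with $\kappa\ge5$ have optimal order $1/n^2$.

Three questions remain open. The exact minimax error under (5) is not known for finite $n$. The constants in Theorems 3.3 and 3.4 have not been optimized. Our lower bounds also do not determine the best rate in a fixed finite dimension as $n\to\infty$.
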